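# Whose Rewards Should a Retaliating Team Watch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unknown repeated symmetric game, $N-1$ players can learn to hold a defector to the cooperative payoff. We ask how long this takes when $N$ is large, and find that the answer depends on whose rewards they observe. If they observe the defector's reward and the sum of all rewards, every algorithm can be exploited for $2^{\Omega(N^{1/3})}$ stages, even in constant-sum matrix games. If each observes only its own reward, the defector's total gain over $T$ stages can be held to $\tilde O(A\sqrt{NS^3H^3T})$ in every symmetric stochastic game with $A$ actions, $S$ states and horizon $H$. To achieve this, the retaliators learn selfishly and then replay the recorded play with the defector in their own seats. No bound polynomial in $N$ and $A$ has a smaller exponent of $T$, even if all rewards are public.

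## 1. Introduction

A learning equilibrium is a profile of learning algorithms from which no player wants to deviate, whichever game of a given class is played (Brafman and Tennenholtz, 2004). Foolproof Cooperative Learning (FCL), due to Jacq et al. (2020), aims at such an equilibrium in repeated symmetric stochastic games. When a player defects, the others form a team and minimize its return, which they estimate in a table indexed by states and joint actions. This table has $A^N$ entries per state, and the defector may profit for as long as it is being filled.

Learning from the defector's reward looks like the only sensible choice, since it is the quantity to be minimized. We ask whether it is the right choice, and show that it is not. This signal forces an exponential delay on every algorithm. The retaliators' own rewards allow a delay that is linear in $N$, up to logarithms.

The reason is that a selfish learner that earns little has collected evidence that its seat was a bad one. In a symmetric game, the team can put the defector in that seat. Whatever the defector took from the team during learning is then taken back during the replay, although nobody has measured it.

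Our contributions are:

1. A retaliation rule that uses only the retaliators' own rewards. To our knowledge it gives the first guarantee for general symmetric games that is polynomial in both $N$ and $A$, even in the matrix case.
2. An exponential lower bound for teams that see the defector's reward and the total reward.
3. A lower bound showing that our exponent of $T$ is optimal among polynomial guarantees.

## 2. Definitions and notations

A stage game has $N\ge2$ players with a common set of $A\ge2$ actions. It lasts $H$ steps, and the step number is part of the state. The $S$ states thus form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state where all value functions vanish. A random initial state can be modelled by a dummy first step. A matrix game has $H=S=1$.

At state $s$, a joint action $\boldsymbol a$ produces rewards in $[0,1]^N$ and a next state according to a fixed unknown law. The mean rewards are $r_i(s,\boldsymbol a)$ and the transition probabilities are $P(\cdot|s,\boldsymbol a)$. We write $X_i^t$ for the return of player $i$ in stage $t$, and $\mathcal R_i(\boldsymbol\pi)$ for its expected return under a stationary profile $\boldsymbol\pi$.

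**Definition 1 (Symmetric game; Jacq et al., 2020).** The game is symmetric if $\mathcal R_{\psi(i)}(\pi_1,\dots,\pi_N)=\mathcal R_i(\pi_{\psi(1)},\dots,\pi_{\psi(N)})$ for every stationary profile, player $i$ and permutation $\psi$.

The cooperative payoff is $V^c=\frac1N\max_{\boldsymbol\pi}\sum_i\mathcal R_i(\boldsymbol\pi)$. Every player earns it on average when a maximizer is rotated by an $N$-cyclic permutation. Maximizing the sum of returns is a Markov decision process (MDP), so any behaviour of the players satisfies

$$\mathbb E\sum_i X_i^t\le NV^c.\tag{1}$$

One player $j$ is the *defector* and the others are the *team*. States and past actions are public. The team may communicate and share random bits that $j$ does not see. The defector knows the game and the team's algorithm. Its *gain* is

$$G(T)=\mathbb E\sum_{t=1}^T\big(X_j^t-V^c\big).$$

We compare three kinds of reward feedback:

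- **Individual:** each member of the team sees its own reward.
- **Pooled:** the team sees the defector's reward and the sum of all rewards. These are the quantities whose values FCL estimates in order to deal with $j$.
- **Full:** the team sees all $N$ rewards.

Throughout, $C$ denotes an absolute constant.

## 3. Retaliation by replay

A *threat* against player $i$ assigns to each state $s$ a distribution $\nu(s)$ over joint actions $o$ of the other players. Let $B_i(\nu)$ be the best expected return of $i$ when the others draw $o\sim\nu(s)$ at every step. By backward induction, $B_i(\nu)\le v(s_1)$ whenever a function $v$ satisfies

$$\max_b\ \mathbb E_{o\sim\nu(s)}\big[r_i(s,b,o)+P(\cdot|s,b,o)\cdot v\big]\le v(s)\quad\text{for all }s.\tag{2}$$

**Definition 2 (Certifying learner).** A certifying learner plays $K$ stages as player $i$, seeing states, actions and its own rewards. It outputs threats $\nu^1,\dots,\nu^K$ against itself. It has error $\mathcal E(K)$ if

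$$\mathbb E\sum_{k=1}^K\big(B_i(\nu^k)-X_i^k\big)\le\mathcal E(K)$$

in every game and against all adaptive, correlated opponents. It is *online* if $\nu^k$ is known before stage $k$ and the same bound holds for every sum over $k\le K'$, where $K'\le K$.

The team turns these threats against the defector as follows.

> **Algorithm 1: Retaliation against $j$, with parameter $K$.**
>
> **Learn.** For $K$ stages, every member $i$ runs its own certifying learner and obtains threats $\nu_i^1,\dots,\nu_i^K$.
>
> **Replay.** For each $k\le K$ and each member $i$, play one stage. At state $s$, draw $o\sim\nu_i^k(s)$ in secret. Player $i$ plays the defector's component $o_j$, and every other member $l$ plays $o_l$.
>
> With online learners, the $N-1$ replays of index $k$ directly follow learning stage $k$.

**Theorem 1.** *In every symmetric game, Algorithm 1 guarantees $G(NK)\le(N-1)\mathcal E(K)$ with individual feedback. With online learners, it guarantees $G(T)\le(N-1)\mathcal E(K)+NH$ for all $T\le NK$.*

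The proof is in Appendix A. In a learning stage, the defector gets at most $NV^c$ minus the members' returns. In the corresponding replays, it gets at most those same returns, up to the error. The returns cancel, so the team needs neither $V^c$ nor the defector's rewards. In particular, $N-1$ replays per learning stage suffice in every game.

## 4. Learning algorithms

### 4.1 Certifying learners

**Theorem 2.**

*(a) There is an online certifying learner, running in polynomial time, with*
$$\mathcal E(K)=6\big(H^5SAK^2\log(SAK^2)\big)^{1/3}.$$

*(b) There is a certifying learner with*
$$\mathcal E(K)=CA\sqrt{S^3H^3K\log(AHK)}.$$

Neither bound depends on $N$. Both learners form their threats by weighting joint actions that they have actually faced. The first runs a bandit algorithm at each state, in blocks, and keeps the block with the lowest upper confidence bound (Appendix C). The second weights candidate value functions and constructs its threat in hindsight (Appendix D). It is not computationally efficient.

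### 4.2 Learning equilibrium

A *cooperative routine* publicly announces a deterministic stationary profile before each cooperative stage. Seats are then assigned by a fresh, public, uniformly random power of an $N$-cyclic permutation. The routine is *convergent* if expected average returns tend to $V^c$ when everyone obeys. When the sum of rewards is public, any no-regret bandit algorithm over profiles is an example.

An *offence* is an action other than the prescribed one. After the $(m+1)$-th stage containing an offence, for $m=0,1,\dots$, the others run Algorithm 1 with learner (a) and $K=2^m$. They then resume cooperation. As in FCL, every retaliation is finite.

**Theorem 3.** *In every symmetric game, the following hold against every defector, with retaliation based on individual feedback only.*

*(a) If $T$ is known, Algorithm 1 with learner (b) achieves*
$$G(T)\le CA\sqrt{NS^3H^3T\log(AHT)}.$$

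*(b) With any cooperative routine, the protocol above achieves, for all $T$ simultaneously,*
$$G(T)\le C\big(NH^5SAT^2\log(SAT)\big)^{1/3}.$$
*If the routine is convergent, the protocol is a learning equilibrium for long-run average returns.*

The proof is in Appendix E. The average gain falls below $\varepsilon$ after a number of stages that is nearly linear in $N$.

The theorem does not bound the time needed to find the best cooperative profile, which may require exhaustive search. In constant-sum games there is nothing to find: obedience pays $V^c$ from the start, and $G(T)$ is exactly the profit from deviating.

## 5. Hard games

### 5.1 Results

**Theorem 4.** *Let $D\ge1$, $M\ge2$, $N\ge40D^3M$ and $T\le M^D$. For every team algorithm with pooled feedback, there are a symmetric constant-sum matrix game, with deterministic rewards and $A\le N^3$ actions, and a defector such that*
$$G(T)\ge\frac{T}{16D}.$$

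With $M=2$ and $D=\lfloor(N/80)^{1/3}\rfloor$, the defector gains $\Omega(N^{-1/3})$ per stage for $2^{\Omega(N^{1/3})}$ stages. With $D$ fixed and $N$ large, it gains $\varepsilon=1/(16D)$ per stage for $N^{\Omega(1/\varepsilon)}$ stages. The game is constant-sum, so the team observes its exact total reward. It only lacks the division of that total among its members.

The separation does not come from the number of rewards observed. In a matrix game, the reward of one fixed member is enough for a polynomial bound. The team simulates $N-1$ learners and, in each learning stage, deals their actions to its members by a secret uniform cyclic shift. The learner whose action went to the observer receives the observed reward, and the others receive $0$. Each learner then faces the original mean rewards divided by $N-1$, so Theorem 1 holds with $\mathcal E$ multiplied by $N-1$.

**Theorem 5.** *Let $T\ge2$, $D=\lceil\log_2T\rceil$ and $N\ge80D^3$. For every team algorithm with full feedback, there are a symmetric matrix game, with Bernoulli rewards and $A\le N^3$ actions, and a defector such that*
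$$G(T)\ge\frac{\sqrt T}{600D^2}.$$

Here $N$ and $A$ can be polylogarithmic in $T$. Hence no guarantee of the form $\mathrm{poly}(N,A)\,T^\alpha$ holds with $\alpha<1/2$. Both theorems are proved in Appendix F, using the following game.

### 5.2 The password game

Put $g=2D+3$. There are $Q=2gDM$ *slots* $(l,m,f)\in[D]\times[M]\times[2g]$. An action is a slot together with a symbol in $[4NM]$. The hypothesis on $N$ gives $N\ge4DQ$, and so $A=4NMQ\le N^3$.

The *nodes* are the words over $[M]$ of length at most $D$. They form a tree, ordered lexicographically with each word before its extensions. A node of length $l\ge1$ ending in $m$ has a *password* of $2g$ actions, one in each slot $(l,m,f)$. All password symbols are drawn independently and uniformly, once and for all.

Given a joint action, we use the following terms.

- A nonempty node is *spelled* if at least $g$ distinct actions of its password are played.
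- A node is *open* if all its nonempty prefixes, itself included, are spelled. The root is always open. Let $w^*$ be the last open node.
- An action is *correct* if it belongs to the password of a child of a prefix of $w^*$. The root and $w^*$ count as prefixes. Each slot contains at most one correct action.

Each slot pays a prize of $1/2$, shared equally among the players who play its correct action. If there are none, the prize is shared among the players in that slot. If the slot is empty, it is shared among all $N$ players.

This game is symmetric, and its rewards lie in $[0,1]$ and sum to $Q/2$. Therefore

$$V^c=\frac Q{2N}\le\frac1{8D}.\tag{3}$$

## 6. Related work

The efficient learning equilibria of Brafman and Tennenholtz (2004) converge in time polynomial in the size of the game. Their later work (2005) treats symmetric games in which the other players' rewards are hidden. The size of a symmetric game is still exponential when $N$ and $A$ grow together.

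The same obstacle arises if the team is treated as one player in an unknown zero-sum game. The bounds of O'Donoghue et al. (2021), and the instance-dependent polylogarithmic bounds of Zhang (2026), then apply to a matrix with exponentially many rows. Theorem 4 shows that no method using only the payoff of that zero-sum game can be polynomial. Punishments tailored to a particular symmetric game are known, for example in multi-player bandits (Boursier and Perchet, 2020).

Protection by exchanging roles underlies the copycat strategy of Feldman et al. (2010) and its Markov extension by Ablin and Cohen (2025). These need no rewards, but concern two players. Ge et al. (2024) study the reverse of our problem, in which one player seeks an equal share against many.

That a no-regret record bounds the value of a best response is classical (see Hart and Mas-Colell, 2000). In Markov games it is the idea behind the certified policies of Bai et al. (2020) and Jin et al. (2021). Learner (a) is a block version of their V-learning, with the $K^{2/3}$ rate that Tian et al. (2021) obtained against arbitrary opponents.

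Appel and Kosoy (2025) reached $\sqrt K$ regret relative to the minimax value. Liu et al. (2026b) reached $\tilde O(H^{3/2}S\sqrt{AK})$ relative to the game restricted to the opponent's past policies, a benchmark due to Liu et al. (2026a). That bound is smaller than ours in Theorem 2(b). It shows that a good threat exists, but does not output one. Learner (b) has the same architecture of weighted candidate values and a minimax step, and adds the extraction of a playable threat.

We also borrow the logarithmic estimator from the analysis of Neu (2015), exploration by optimisation from Lattimore and Szepesvári (2020), and the idea of covering policies by inverse gap weighting from Foster et al. (2021). Adversaries that traverse a tree appear in the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). Our construction must in addition be one fixed constant-sum game whose observed rewards do not reveal the rest of the traversal.

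## 7. Conclusion

A large team can learn to retaliate in polynomial time from its members' own rewards, and cannot do so from the reward it is trying to lower. Three questions remain open: whether the $\sqrt T$ rate is attainable efficiently and without knowing $T$, what the optimal powers of $N,S,A,H$ are, and what survives without secret shared randomness.

## Appendix A. Proof of Theorem 1

Consider a replay of a threat $\nu$ against $i$. Even knowing $\nu$, the defector faces an MDP, so it has a deterministic stationary best response $\rho$. No state is visited twice in a stage, so the team's draws can be made in advance. They give random deterministic stationary strategies $(\pi_l)_{l\ne i}$.

Put $\pi_i=\rho$. The profile actually played is $\boldsymbol\pi$ with seats $i$ and $j$ exchanged. By Definition 1, the defector's expected return is $\mathcal R_i(\boldsymbol\pi)$. Its average over the draws is at most $B_i(\nu)$.

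Let $k$ index the learning stages. By (1), the defector's expected total is at most

$$\mathbb E\sum_{k=1}^K\Big(NV^c-\sum_{i\ne j}X_i^k+\sum_{i\ne j}B_i(\nu_i^k)\Big)\le NKV^c+(N-1)\mathcal E(K).$$

With online learners, apply this argument to the completed groups of $N$ stages. For a learner, the intervening replays are part of the opponents' adaptive behaviour. The incomplete group adds at most $NH$. ∎

## Appendix B. A confidence bound

Fix a state $s$. Suppose that, on reaching $s$ in stage $k$, the learner has chosen a positive distribution $p_k$ over actions, a weight $\lambda_k\ge0$, and values $V_k\in[0,H-1]$ on the next layer. It draws $b_k\sim p_k$ while the others play $o_k$, and it observes a reward $r$ and a next state $s'$. Define

$$\ell_k=H-r-V_k(s')\in[0,H],\qquad z_k(b)=\mathbf 1\{b_k=b\}\log\Big(1+\frac{\lambda_k\ell_k}{p_k(b)}\Big),$$

$$q_k(b)=r_i(s,b,o_k)+P(\cdot|s,b,o_k)\cdot V_k.$$

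Sums over $k$ below run over the visits to $s$.

**Lemma 6.** *For each action $b$ and each $\iota>0$, with probability at least $1-e^{-\iota}$,*
$$\sum_k\lambda_kq_k(b)\le U(b):=\iota+\sum_k\big(H\lambda_k-z_k(b)\big).$$

*Proof.* Given the past and $o_k$, we have $\mathbb Ee^{z_k(b)}=1+\lambda_k(H-q_k(b))\le e^{\lambda_k(H-q_k(b))}$. Hence $\exp\sum_k\big(z_k(b)-\lambda_k(H-q_k(b))\big)$ has mean at most $1$. Apply Markov's inequality. ∎

## Appendix C. Proof of Theorem 2(a)

**The learner.** Set
$$\iota=\log(SAK^2),\qquad L=\big\lceil(HK\sqrt{A\iota}/S)^{2/3}\big\rceil,\qquad\eta=\frac1H\sqrt{\frac{\iota}{AL}}.$$
Start with $v=H-h+1$ on $\mathcal S_h$ and an arbitrary threat $\nu$. Let $v^k,\nu^k$ be their values before stage $k$.

Cut the visits to each state into blocks of length $L$. Within a block, use Appendix B with $\lambda_k=\eta$ and $V_k=v^k$. Play $p_k(b)\propto\exp(-\sum z_{k'}(b))$, summing over the earlier visits of the block.

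When a block at $s$ is complete, compute $u=\max\{0,\max_bU(b)/(\eta L)\}$ from that block. If $u<v(s)$, set $v(s)=u$ and let $\nu(s)$ be uniform on the $L$ recorded joint actions $o_k$.

**Validity.** Apply Lemma 6 to each block, with zero weights outside it. With probability at least $1-1/K$, it holds for all states, blocks and actions. On this event (2) always holds, since it holds initially and $v$ only decreases. Thus $B_i(\nu^k)\le v^k(s_1)$ for all $k$. The complementary event adds at most $H$ to the error.

**Error.** Within a block, the quantity $\sum_b\exp(-\sum z_k(b))$ starts at $A$. With $p=p_k(b_k)$, a visit multiplies it by
$$1-\frac{\eta\ell_kp}{p+\eta\ell_k}\le\exp\Big(-\eta\ell_k+\frac{\eta^2H^2}{p}\Big).$$
Taking logarithms and using $\log A\le\iota$ gives
$$Lu\le\sum_{k\in\text{block}}\Big(H-\ell_k+\frac{\eta H^2}{p_k(b_k)}+\frac{2\iota}{\eta L}\Big).$$

During the next block, $v^k(s)\le u$. During the first, $v^k(s)\le H$. The summands above are nonnegative, so the visits to $s$ in the first $K'\le K$ stages satisfy
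$$\sum_k\big(v^k(s)-r-v^k(s')\big)\le HL+\sum_k\Big(\frac{\eta H^2}{p_k(b_k)}+\frac{2\iota}{\eta L}\Big).$$

Sum over $s$. The left side telescopes to $\sum_{k\le K'}(v^k(s_1)-X_i^k)$. There are at most $HK$ visits, and $1/p_k(b_k)$ has conditional mean $A$. The error is therefore at most
$$H+SHL+3H^2K\sqrt{A\iota/L}.$$
If $S\le HK$, this is at most $6(H^5SAK^2\iota)^{1/3}$. Otherwise the claimed bound exceeds the trivial bound $HK$. ∎

## Appendix D. Proof of Theorem 2(b)

Let $n=AK$. A *candidate* $\theta=(\mu,V)$ consists of a stationary strategy $\mu$ and a function $V$ with values in $[0,H-h+1]$ on $\mathcal S_h$. All entries of $\mu$ and $V$ are multiples of $1/n$. The set $\Theta$ of candidates has size at most $(nH+1)^{S(A+1)}$. Put

$$\iota=\log(|\Theta|SAK),\qquad\eta=\sqrt{\frac{\iota}{H^3AK}},\qquad\kappa=5H^3,\qquad\Gamma=SA+\frac H{\kappa\eta}.$$

We prove that the error is at most $H+11S\sqrt{H^3AK\iota}$. This suffices, since $1\le\iota\le CSA\log(AHK)$. We may assume $\eta\le1/(4H^2SA)$, because otherwise this bound exceeds $HK$.

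**The learner.** A *plan* specifies at each state a point $x=(p,(\lambda^\theta)_{\theta\in\Theta})$. Here $p$ is the action distribution, with $p(b)\ge1/\Gamma$, and $0\le\lambda^\theta\le1/(2H^2)$.

For $\theta=(\mu,V)$, form $z^\theta$ as in Appendix B with weight $\lambda^\theta$ and values $V$. For each visit to a state $s$, and for each stage, define respectively

$$\xi^\theta=\lambda^\theta\big(V(s)-H\big)+\sum_b\mu(b|s)z^\theta(b),\qquad Y^\theta=\eta\big(V(s_1)-X_i\big)-\sum_{h=1}^H\xi_h^\theta.$$

Before stage $k$, let $\omega(\theta)\propto\exp\sum_{k'<k}Y_{k'}^\theta$.

A *local model* $m$ at $s$ gives each action $b$ a mean reward $r(b)\in[0,1]$ and a next-state distribution $P(\cdot|b)$. Define

$$\delta^\theta=V(s)-\sum_b\mu(b|s)\big(r(b)+P(\cdot|b)\cdot V\big),\qquad\chi^\theta=\sum_b\frac{\mu(b|s)}{p(b)}\ge1,$$

$$c(s,x,m)=-\eta\sum_bp(b)r(b)+\sum_\theta\omega(\theta)\big(-\lambda^\theta\delta^\theta+\kappa(\lambda^\theta)^2\chi^\theta\big).$$

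Solve backwards
$$J(s)=\min_x\max_m\Big[c(s,x,m)+\sum_bp(b)P(\cdot|b)\cdot J\Big].$$
The bracket is continuous, convex in $x$ and affine in $m$, on compact convex sets. It therefore has a saddle point $(x^*(s),m^*(s))$. The learner uses the plan $x^*$ in stage $k$.

**Step 1: the value of the plan.** We claim that

$$J(s_1)+\eta\sum_\theta\omega(\theta)V(s_1)\le\kappa\eta^2SA.\tag{4}$$

The models $m^*$ form an MDP, in which $J(s_1)$ is at most the expected total cost of any plan. We exhibit a plan that proves (4).

Let $R$ denote expected return in this MDP and $d^\mu$ the occupancy measure of $\mu$. Sums below run over reachable states. Choose the occupancy measure $d$ maximizing $R(d)+\kappa\eta\sum_{s,b}\log d(s,b)$. First-order optimality gives, for every strategy $\mu$,

$$R(d^\mu)-R(d)+\kappa\eta\sum_{s,b}\frac{d^\mu(s,b)}{d(s,b)}\le\kappa\eta SA.\tag{5}$$

In particular, the sum in (5) is at most $\Gamma$. Take
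$$p(b|s)=\frac{d(s,b)}{d(s)},\qquad\lambda^\theta(s)=\eta\,\frac{d^\mu(s)}{d(s)},$$
with any admissible choice at unreachable states.

This plan is admissible. Applying (5) to the strategy that follows $p$ but plays $b$ at $s$ gives $1/p(b|s)\le\Gamma$. Also $\lambda^\theta\le\eta\Gamma\le\frac1{4H^2}+\frac1{5H^2}$.

By telescoping, $\sum_sd^\mu(s)\delta^\theta(s)=V(s_1)-R(d^\mu)$. The cost of the plan is therefore
$$\sum_\theta\omega(\theta)\Big[-\eta V(s_1)+\eta\big(R(d^\mu)-R(d)\big)+\kappa\eta^2\sum_{s,b}d^\mu(s)\frac{d^\mu(s,b)}{d(s,b)}\Big].$$
Now $d^\mu(s)\le1$ and (5) give (4).

**Step 2: the weights grow slowly.** At each real step, the others' action determines a local model. Condition on that action and on the past. From $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, we get
$$\mathbb E[-\xi^\theta]\le-\lambda^\theta\delta^\theta+\tfrac12H^2(\lambda^\theta)^2\chi^\theta,\qquad\mathbb E(\xi^\theta)^2\le2H^2(\lambda^\theta)^2\chi^\theta.$$
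The second bound uses that the two terms of $\xi^\theta$ have opposite signs.

Since $Y^\theta\le\eta H+\frac12\le1$, we have
$$e^{Y^\theta}\le1+Y^\theta+(Y^\theta)^2\le1+Y^\theta+2\eta^2H^2+2H\sum_h(\xi_h^\theta)^2.$$
The plan $x^*$ has expected total cost at most $J(s_1)$ against any adaptive choice of local models. Hence, given the previous stages, (4) yields
$$\sum_\theta\omega(\theta)\,\mathbb Ee^{Y^\theta}\le1+2\eta^2H^2+\eta\sum_\theta\omega(\theta)V(s_1)+J(s_1)\le e^{7\eta^2H^3SA}.$$

Thus $W=\sum_\theta\exp\sum_{k\le K}Y_k^\theta$ has mean at most $|\Theta|e^{7S\iota}$. By Jensen's inequality,

$$\mathbb E\log(1+W)\le9S\iota.\tag{6}$$

**Step 3: the threat.** Let $\Lambda_s^\theta$ be the sum of $\lambda^\theta$ over the visits to $s$, and let $U_s^\theta(b)$ be the corresponding bound in Lemma 6. With probability at least $1-1/K$, that lemma holds for all $\theta,s,b$. Call this the good event. On it, every $U_s^\theta(b)$ is nonnegative.

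We construct $v$ and $\nu$ backwards. At state $s$, let $\Theta_s$ be the set of candidates whose $V$ agrees with $v$ on the next layer. Call a grid value $u\in[0,H-h+1]$ *certified* if some distribution $\alpha$ on $\Theta_s$ satisfies
$$\sum_\theta\alpha_\theta\big(U_s^\theta(b)-u\Lambda_s^\theta\big)<0\quad\text{for all }b.$$

If no value is certified, set $v(s)=H-h+1$ and choose $\nu(s)$ arbitrarily. Otherwise let $v(s)$ be the least certified value, with witness $\alpha$. Let $\nu(s)$ draw the recorded action $o_k$ with probability proportional to $\sum_\theta\alpha_\theta\lambda_k^\theta(s)$. These weights are not all zero, since $\Lambda_s^\theta=0$ implies $U_s^\theta=\iota>0$.

On the good event, (2) holds, so $B_i(\nu)\le v(s_1)$. The learner outputs $\nu^k=\nu$ for all $k$.

**Step 4: the threat is severe enough.** Work on the good event. We find at each state a grid distribution $\mu(\cdot|s)$ with

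$$\sum_b\mu(b|s)U_s^\theta(b)\ge v(s)\Lambda_s^\theta-1\quad\text{for all }\theta\in\Theta_s.\tag{7}$$

If $v(s)=0$, any distribution works. Otherwise $u=v(s)-1/n$ is not certified. By the minimax theorem, some distribution $\mu^\circ$ has $\mu^\circ\cdot U_s^\theta\ge u\Lambda_s^\theta$ for all $\theta\in\Theta_s$.

Round each $(n-A)\mu^\circ(b)$ up to an integer, add units until the sum is $n$, and divide by $n$. This gives a grid distribution $\mu(\cdot|s)\ge(1-1/K)\mu^\circ$. It satisfies (7), because $U_s^\theta\ge0$ and
$$\Big(\frac HK+\frac1n\Big)\Lambda_s^\theta\le\frac{2H}K\cdot\frac K{2H^2}\le1.$$

The candidate $\theta^*=(\mu,v)$ belongs to every $\Theta_s$. By (7), the sum of $\xi^{\theta^*}$ over the visits to $s$ is
$$v(s)\Lambda_s^{\theta^*}-\sum_b\mu(b|s)U_s^{\theta^*}(b)+\iota\le2\iota.$$
The definition of $Y^{\theta^*}$ now gives
$$\eta\sum_k\big(v(s_1)-X_i^k\big)\le\log(1+W)+2S\iota.$$
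The right side is nonnegative on every outcome. By (6), the good event contributes at most $11S\iota/\eta=11S\sqrt{H^3AK\iota}$ to the error. Its complement contributes at most $H$. ∎

## Appendix E. Proof of Theorem 3

For $T<N$, both bounds follow from $G(T)\le HT$. Assume $T\ge N$.

**(a)** Take $K=\lfloor T/N\rfloor$ and play the remaining stages arbitrarily. Theorem 1 gives $G(T)\le(N-1)\mathcal E(K)+NH$. Conclude with Theorem 2(b) and $N\le\sqrt{NT}$.

**(b)** In a cooperative stage with announced profile $\boldsymbol\pi$, random seating gives an obedient player the expected return $\frac1N\sum_i\mathcal R_i(\boldsymbol\pi)\le V^c$. Actual and obedient play agree until an offence occurs. The stage therefore adds to the gain at most $H$ times the probability of an offence.

Retaliation $m\ge1$ can be triggered by time $T$ only if the previous one has ended, which requires $N2^{m-1}\le T$. Conditionally on the history at its start, Theorem 1 bounds the gain from its stages up to time $T$. Hence
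$$G(T)\le\sum_{m\ge0:\ 2^m\le2T/N}\big(H+NH+(N-1)\mathcal E(2^m)\big).$$
By Theorem 2(a), each term is at most $18N\big(H^5SA\log(SAT^2)\big)^{1/3}2^{2m/3}$. Summing gives the stated bound.

Any deviation thus earns at most $V^c$ in the long run, while obedience to a convergent routine earns $V^c$. ∎

## Appendix F. Proofs of Theorems 4 and 5

We bound the gain averaged over the passwords. Some fixed choice of passwords then attains the bound.

Let $y_1<y_2<\cdots$ be the $M^D$ leaves. In stage $t$, the defector plays uniformly among the $2gD$ actions in the passwords along the path to $y_t$.

Let $F_t$ consist of $y_t$ and the later siblings of its nonempty prefixes. Then $|F_t|\le DM$, and all nodes of $F_t$ come after $y_{t-1}$. Call the team *lucky* at $t$ if its own actions spell a node of $F_t$.

**If the team is not lucky, the defector wins often.** The defector's slot is used by none of these later siblings, so none of them is spelled by the full joint action. Every node after $y_t$ extends one of them. Hence $w^*\le y_t$.

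Let $w$ be the shortest nonempty prefix of $y_t$ that the team does not spell. It exists because $y_t\in F_t$. Its parent $w^-$ is open, so $w^-\le w^*\le y_t$. It follows that $w^-$ is a prefix of $w^*$, and all actions in the password of $w$ are correct.

At least $g$ of those actions are not played by the team. The defector picks one with probability at least $1/(2D)$, and then takes a whole prize. By (3),

$$\Pr(\text{lucky at }t)\le\frac14\quad\Longrightarrow\quad\mathbb E\,r_j-V^c\ge\frac3{16D}-\frac1{8D}=\frac1{16D}.\tag{8}$$

**Luck is rare without information about later nodes.** Consider any run in which the observations through stage $t$ depend on the passwords only through those of nodes up to $y_t$, for every $t$. The team's actions at $t$ are then independent of the passwords in $F_t$.

Given those actions, each action of such a password is among them with probability at most $1/(4M)$, independently. So the node is spelled with probability at most $\binom{2g}g(4M)^{-g}\le M^{-g}$. For $T\le M^D$,

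$$\Pr(\text{lucky at some }t\le T)\le M^D\cdot DM\cdot M^{-g}=DM^{-D-2}\le\frac18.\tag{9}$$

**Proof of Theorem 4.** The sum of rewards is constant and carries no information. Consider an auxiliary run in which the defector's reported reward at $t$ is computed with $w^*$ replaced by $\hat w$, the last open node not after $y_t$.

This report uses only passwords of nodes up to $y_t$. Indeed, these passwords and the joint action determine $\hat w$, and the shares from empty slots depend only on the joint action. The defector's slot is $(l,m,f)$, where $m$ is the $l$-th letter of $y_t$. Its correct action, if there is one, belongs to the node formed by the first $l-1$ letters of $\hat w$ followed by $m$. Since $\hat w\le y_t$, that node is not after $y_t$.

So (9) holds in the auxiliary run. At every stage that is not lucky, $\hat w=w^*$. The real and auxiliary runs therefore agree up to and including the actions of the first lucky stage, and (9) holds in the real run too. Sum (8) over $t$. ∎

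**Proof of Theorem 5.** Take $M=2$ and $\gamma=1/(8\sqrt{QT})$. Give the players independent Bernoulli rewards with means $\frac12+\gamma r_i$, where $r_i$ is the reward in the password game. This multiplies each difference $r_j-V^c$ by $\gamma$.

In an auxiliary run where all rewards are fair coins, (9) holds. Compare the joint laws of passwords and play in the two runs. By the chain rule, the Kullback–Leibler divergence of the auxiliary law from the real one is at most
$$T\max_{\boldsymbol a}\sum_i-\tfrac12\log\big(1-4\gamma^2r_i(\boldsymbol a)^2\big)\le4\gamma^2T\cdot\frac Q2=\frac1{32}.$$
By Pinsker's inequality, the laws differ by at most $1/8$ in total variation. In the real run, the team is thus ever lucky with probability at most $1/4$. Using (8) and $Q\le20D^2$,
$$G(T)\ge\frac{\gamma T}{16D}=\frac{\sqrt T}{128D\sqrt Q}\ge\frac{\sqrt T}{600D^2}.\qquad∎$$
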